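# Optimal Inference on Group Effects in Multivariable Mendelian Randomization When Individual Effects Are Not Identified

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariable Mendelian randomization (MVMR) often cannot separate the effects of highly correlated exposures, so analysts report effects of groups instead. Existing guarantees for selected groups assume that every individual effect is estimable and that the grouping is correct. Here we determine how precisely a group effect can be learned without either assumption. Given a bound on the overall size of the effects, we construct a confidence interval with finite-sample coverage for every matrix of SNP–exposure associations and every data-driven grouping. We bound the length of the shortest valid interval, from above and below, at every genetic covariance matrix. The bounds match up to constants whenever the number of exposures is bounded, and under explicit conditions when it grows. They reveal a fourth-root law: if $d$ contrasts between exposures are unresolved, every valid interval must be wider than the oracle interval by a factor of order $d^{1/4}$, even when the group effect is identified and can be estimated at the oracle rate. For collinear groups we derive the exact asymptotic power envelope and attain it.

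## 1 Introduction

MVMR uses $p$ genetic variants (SNPs) as instruments for the direct effects of $K$ exposures on an outcome. Molecular exposures come in clusters whose genetic associations are nearly collinear. The instruments can then be strong for a cluster and useless for contrasts within it. Several methods therefore report sets or groups of risk factors [1–3].

Wu, Davies and Ye [1] proposed MVMR-PACS, which forms signal-groups by penalization and uses data thinning [4] for inference. They point out three limitations.

1. Their oracle theorem requires $\mu_{\min}/\sqrt p\to\infty$, where $\mu_{\min}$ is the strength of the weakest combination of exposures. Under this condition every individual effect is already estimable [5]. In their lipoprotein analysis the estimate of this ratio is negative, and they leave its relaxation open.
2. Their intervals require the selected grouping to be correct.
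3. A coefficient in the grouped model generally mixes in effects from outside the group.

Behind all three lies one question: what can be claimed about a group when the effects of its members, and of other traits, are not identified?

Earlier work treats neighboring problems. Mikusheva and Sun [6] established the $\sqrt p$ threshold for one exposure. Identification-robust methods [7–10] remain valid under weak instruments, but with unrestricted coefficients any valid interval is uninformative at a rank-deficient design [11, 12]. Functionals of unidentified parameters can be estimated under assumed rank or source conditions [13, 14]. Related results for noisy designs appear in [15–17]. Optimal intervals under a norm bound are well understood when the design is observed without error [18, 19]. To our knowledge, the optimal length was unknown when the design is noisy and its rank is unrestricted, so that the data must also certify that the target is identified.

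Here we address this problem. First, we give an interval for any weighted average of causal effects that is valid after arbitrary group selection, with no condition on instrument strength. Second, we replace the condition on $\mu_{\min}$ by a formula specific to the target, and prove a corresponding lower bound for all valid procedures. Third, we find the exact asymptotic cost of unresolved contrasts. Finally, we show when the groups can be learned from the data at no cost in rate, and that this is not always possible.

## 2 Results

### 2.1 Overview of the leakage-adjusted interval

Let $\Pi$ be the matrix of SNP–exposure associations, $\beta$ the vector of direct effects, and $a^T\beta$ the target, such as the average effect in a group. A weighted sum of the SNP–outcome associations, with weights $z$, estimates $(\Pi^Tz)^T\beta$. Fitting a model with $L$ groups matches $\Pi^Tz$ to $a$ along the group directions. We call the mismatch along the $d=K-L$ discarded contrasts the *leakage*. It lets the effects of other traits enter the estimate, much like contamination bias in regression [20].

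Our procedure selects groups on one thinned copy of the data, by any rule, and fits the grouped model on the other. It then computes an exact upper confidence limit for the leakage and widens the interval accordingly. Beyond the usual model, it needs only a bound $B$ on the size of $\beta$. The interval covers the stated average of causal effects even if the grouping is wrong (Theorem 1). An interval that excludes zero is therefore valid evidence that some member of the group is causal.

### 2.2 The shortest valid interval

Let $\mu_1\le\dots\le\mu_K$ be the eigenvalues of the instrument strength matrix, let $a_k$ be the coordinates of $a$ in its eigenbasis, and put $\lambda_k=\mu_k^2/(\mu_k+p)$. The optimal length is governed by

$$
\ell_d(a)=\Big[\sum_{k=1}^K a_k^2\,\min\Big\{1,\frac{\sqrt{1+d}}{\lambda_k}\Big\}\Big]^{1/2}. \tag{1}
$$

Here $d$ counts the unresolved contrasts. It is the largest $k$ for which $\lambda_k$ is at most of order $k$, up to a logarithmic factor in this threshold (Theorem 3).

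For bounded $K$, the setting emphasized in [1], this settles the instrument strength question. With $|a|=1$, valid intervals can shrink to a point if and only if

$$\sum_k a_k^2\min\{1,\,p/\mu_k^2\}\to0 .$$

### 2.3 A fourth-root law for collinear groups

Suppose that the members of each group have identical genetic associations. Each group average is then identified, and an oracle who knows this structure has a standard error of some order $\sigma$. The point estimate achieves this order. Nevertheless, the shortest valid interval has length of order $(1+d)^{1/4}\sigma$ (Corollary 1). The reason is that a slight departure from collinearity, spread over $d$ contrasts, can shift the answer by this much without being detectable.

Two consequences follow. With a bounded number of groups of comparable strength $\mu$, the data can reduce the prior range of a group effect by a diverging factor exactly when $\mu/(\sqrt p\,K^{1/4})\to\infty$. Also, Wald intervals from the grouped model can have coverage tending to zero, even when all members of the target group share one effect. No diagnostic can detect this failure, including stability across repeated thinning.

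The constant can be found as well. At distance $t(2d)^{1/4}$ from the truth, in explicit units, the best limiting probability of excluding a false value is $\Phi(t^2-z_\alpha)$ (Theorem 4).

### 2.4 Learning the groups

For bounded $K$, one confidence set is rate-optimal for all targets and all designs at once. For growing $K$, principal components attain the optimal rate when a few directions are strong and the rest are weak. In general no procedure attains it everywhere, so prior knowledge of the trait structure has a provable value (Theorem 5).

## 3 Discussion

Grouping is an optimal response to collinearity, provided that the groups are well chosen and leakage is accounted for. A fourth root also governs adaptive confidence balls for a normal mean [21], and gaps between estimation and inference are known in sparse regression [22]. Here the fourth root appears for one identified causal parameter, as the cost of checking its identification.

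Our results have limitations. First, the bound $B$ must be supplied, although some restriction on $\beta$ is unavoidable (Section 4.1). Second, for growing $K$ the bounds in Theorem 3 can differ when an eigenvalue lies near the resolution threshold, or when more than about $\sqrt p$ unresolved contrasts carry appreciable signal. Third, the lower bounds are for Gaussian SNP effects with arbitrary covariance, whereas coverage and the length bound of Theorem 2 hold for every fixed design. Fourth, as in [1], we assume valid instruments and known variances, and we ignore SNP selection. The results are theoretical, and we report no simulations.

## 4 Methods

### 4.1 Model and identification

We use the two-sample model of [1, 5]. For $j=1,\dots,p$, the estimates $\hat\gamma_j\sim N(\gamma_j,\Sigma_{Xj})$ and $\hat\Gamma_j\sim N(\gamma_j^T\beta,\sigma_{Yj}^2)$ are independent, with known variances. We assume $K\le p/2$.

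We take $\Sigma_{Xj}/\sigma_{Yj}^2=\Omega\succ0$ to be the same for all SNPs, since allele frequencies cancel in this ratio. If the ratios differ, adding independent noise raises them to a common upper bound and preserves all coverage statements.

Divide row $j$ of the data by $\sigma_{Yj}$. Multiply the exposure associations and $a$ by $\Omega^{-1/2}$, and $\beta$ by $\Omega^{1/2}$. The target $a^T\beta$ is unchanged, and the data become

$$\hat\Pi=\Pi+\text{noise},\qquad \hat\Gamma=\Pi\beta+\text{noise},$$

with independent $N(0,1)$ noise entries. Denote their law by $\mathbb P_{\Pi,\beta}$, and the Euclidean norm by $|\cdot|$.

Fix $\alpha\in(0,1/4)$ and $B>0$. A possibly randomized interval CI is *valid* if

$$\mathbb P_{\Pi,\beta}(a^T\beta\in \mathrm{CI})\ge1-\alpha\quad\text{for every }\Pi\in\mathbb R^{p\times K}\text{ and every }|\beta|\le B .$$

When all exposures are measured in one study of size $n_X$ and the outcome study has size $n_Y$, $|\beta|^2$ is approximately $n_Y/n_X$ times the ratio of the variance of the exposures' causal contribution to the variance of the outcome.

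The need for a bound follows from the argument of [11, 12]. Suppose $\Pi v=0$ for a unit vector $v\perp a$. For any $h$, put $\Pi'=\Pi-\Pi hv^T/t$ and $\beta'=(I-vv^T)(\beta+h)+tv$. Then $\Pi'\beta'=\Pi\beta$ and the target moves by $a^Th$, while $\Pi'\to\Pi$ as $t\to\infty$.

### 4.2 Instrument strength and the benchmark

For $H\succeq0$, let $\mathbb Q_{H,\beta}$ be the law of the data when the rows of $\Pi$ are independent $N(0,H/p)$ vectors. Thus $H=E\,\Pi^T\Pi$ is the instrument strength matrix. Write $H=\sum_k\mu_ke_ke_k^T$ with increasing $\mu_k$, and let $a_k=e_k^Ta$. The matrix

$$\Lambda=\Lambda(H)=H^2(H+pI)^{-1}$$

has eigenvalues $\lambda_k$. Our benchmark is

$$\mathcal L^*(H,\beta,a)=\inf_{\mathrm{CI}\text{ valid}}\ \{\text{median length of CI under }\mathbb Q_{H,\beta}\}.$$

Competitors may be tailored to $(H,\beta)$, but must be valid everywhere.

### 4.3 The leakage-adjusted interval

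A grouping with signed $L\times K$ membership matrix $G$ defines the subspace $S=\operatorname{col}(\Omega^{-1/2}G^T)$. It contains the weight vector of each group average. We allow any subspace $S$ of dimension $L$. Let $U$ be an orthonormal basis of $S$, and put $P_\perp=I-UU^T$, $a_S=U^Ta$ and $d=K-L$.

1. Add and subtract the same independent standard normal noise to and from the data. This gives independent copies $(\hat\Pi^{(i)},\hat\Gamma^{(i)})$, $i=1,2$, each with noise variance 2.
2. Choose $S$ and $a$ from copy 1 by any rule, for example MVMR-PACS.
3. Let $z\in\operatorname{col}(\hat\Pi^{(1)}U)$ solve $(\hat\Pi^{(2)}U)^Tz=a_S$. Put $\hat\theta=z^T\hat\Gamma^{(2)}$.
4. Compute $R=|a-\hat\Pi^{(2)T}z|^2/(2|z|^2)$ and $\Delta=\sup\{t\ge0:F_{d,t^2}(R)\ge\alpha/2\}$, where $F_{d,t^2}$ is the distribution function of the noncentral $\chi^2_d(t^2)$ law. Set $\Delta=0$ if this set is empty or $d=0$.

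The interval is

$$
\hat\theta\pm\sqrt2\,|z|\Big\{\sqrt{2(1+B^2)\log(2/\alpha)}+B\Delta\Big\}. \tag{2}
$$

If $a_S=0$, we report $[-B|a|,B|a|]$.

### 4.4 Theoretical analysis

Below, $c$ and $C$ are positive constants that depend only on $\alpha$, $B$ and, where it appears, $\epsilon$. They never depend on $p$, $K$, $H$ or $a$.

**Theorem 1 (Validity after selection).** *For every $\Pi$, every $|\beta|\le B$ and every selection rule, interval (2) contains $a^T\beta$ with probability at least $1-\alpha$, conditionally on copy 1.*

To describe its length, let $H_S=U^THU$ be invertible and define

$$x_S=UH_S^{-1}a_S,\qquad T=P_\perp HUH_S^{-1},\qquad H_\perp=H-HUH_S^{-1}U^TH,$$

$$\sigma_S^2=x_S^T(H+pI)x_S,\qquad \delta_S=|a-Hx_S|,\qquad \kappa_S^2=\|T\|_F^2+\operatorname{tr}(H_\perp)/p .$$

Here $\sigma_S^2=a_S^T\Lambda(H_S)^{-1}a_S$ has the order of the usual variance in the grouped model [5], and $\delta_S$ is the population leakage. If $H$ has range $S$ and $a\in S$, then $\delta_S=\kappa_S=0$.

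**Theorem 2 (Length).** *Fix $S$, $a$ and $\epsilon\in(0,1)$, and suppose $\operatorname{tr}\Lambda(H_S)^{-1}\le c$. With probability at least $1-\epsilon$, interval (2) has length at most*

$$C\big[\delta_S+\{(1+d)^{1/4}+\kappa_S\}\,\sigma_S\big].$$

*This holds under $\mathbb Q_{H,\beta}$, and under $\mathbb P_{\Pi,\beta}$ for every $\Pi$ with $\Pi^T\Pi=H$.*

The hypothesis involves only the strength of the groups. The next theorem is our main result.

**Theorem 3 (Optimal length).** *There are constants $c_0$ and $C_0$, depending only on $\alpha$ and $B$, with the following property. Let*

$$d_-=\max\{k:\lambda_k\le c_0k\},\qquad d_+=\max\{k:\lambda_k\le C_0k\log^2(ek)\},$$

*where $\max\emptyset=0$, and let $\omega^2=\sum_{k\le d_+}\mu_k\big/\big(p\sqrt{1+d_+}\big)$. For every $H\succeq0$, every $a$ and every $|\beta|\le B/2$,*

$$c\,\ell_{d_-}(a)\ \le\ \mathcal L^*(H,\beta,a)\ \le\ C(1+\omega)\,\ell_{d_+}(a).$$

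*The upper bound is achieved by (2), with a subspace determined by $H$ and $a$. If $K\log(eK)\le\sqrt p$, then $\omega\le C$ for every $H$.*

The bounds match when $\omega$ is bounded and $1+d_+\asymp1+d_-$. Both conditions always hold for bounded $K$. In general, multiplying $H$ by $C\log^2(eK)$ brings $d_+$ down to at most the original $d_-$. The resolution threshold is thus located to within a squared logarithm in sample size.

For collinear groups, $H$ has range $S$ and each group average has $a\in S$. Put $\sigma^2=a^T\Lambda^+a$, where $\Lambda^+$ is the pseudoinverse.

**Corollary 1 (Fourth-root law).** *Suppose that $H$ has range $S$, $0\ne a\in S$, $|\beta|\le B/2$ and $\lambda_{d+1}\ge\max\{CL,\sqrt{1+d}\}$.*

*(i) Interval (2) attains the order $\mathcal L^*\asymp(1+d)^{1/4}\sigma$, whereas $\hat\theta-a^T\beta=O_P(\sigma)$.*

*(ii) Let $\Omega=I$, let $S$ come from a partition of the exposures, and let $a^T\beta$ be the average in a group on which $\beta$ is constant. Suppose that the other groups have $d'\to\infty$ within-group contrasts in total. For any $t=o(d'^{1/4})$, there is a mixture of laws $\mathbb P_{\Pi',\beta'}$ with $|\beta'|\le B$, at total variation distance $o(1)$ from $\mathbb Q_{H,\beta}$, under which every member of the group has effect $a^T\beta+t\sigma$.*

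Taking $t\to\infty$ slowly shows that any interval lying within $O_P(\sigma)$ of the truth under $\mathbb Q_{H,\beta}$ has worst-case coverage tending to zero. Likewise, a common effect of size $o(d'^{1/4}\sigma)$ cannot be distinguished from a group with no causal member.

For the exact constant, put $\beta_S=U^T\beta$, $z_\alpha=\Phi^{-1}(1-\alpha)$ and

$$B_\perp^2=B^2-|\beta_S|^2,\qquad \sigma_*^2=a_S^TH_S^{-1}\{H_S+p(I+\beta_S\beta_S^T)^{-1}\}H_S^{-1}a_S .$$

**Theorem 4 (Exact efficiency bound).** *Suppose that $H$ has range $S$, $0\neq a\in S$, $|\beta|\le B/2$, $L$ is fixed, $d\to\infty$ and $\lambda_{d+1}/\sqrt d\to\infty$. For fixed $t\ne0$, let $\theta_t=a^T\beta+t(2d)^{1/4}B_\perp\sigma_*$. Every valid interval satisfies*

$$\limsup\ \mathbb Q_{H,\beta}(\theta_t\notin\mathrm{CI})\le\Phi(t^2-z_\alpha).$$

*There is a valid interval, using $S$ but no other knowledge of $H$ or $\beta$, for which this probability converges to $\Phi(t^2-z_\alpha)$ for every $t\ne0$.*

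**Theorem 5 (Adaptation).** *Consider parameters with $|\beta|\le B/2$.*

*(a) One convex $1-\alpha$ confidence set for $\beta$ has projections of median length at most $C\sqrt K\,\mathcal L^*(H,\beta,a)$, for all $H$, $\beta$ and $a$.*

*(b) Let $K\le cp^{2/3}$. One valid interval has median length at most $C\mathcal L^*(H,\beta,a)$ whenever, for some $d$ with $1\le K-d\le\sqrt K$, we have $\lambda_d\le\sqrt{1+d}$ and $\lambda_{d+1}\ge CK$. Here $\lambda_0=0$.*

*(c) For large $K$, there are a unit vector $a$ and a family of matrices $H$, all with $\mathcal L^*(H,0,a)\le CK^{-1/20}$, such that every valid interval has median length at least $B/2$ at some member of the family.*

The proofs are in the Supplement.

---

# Supplement

## S1 Preliminaries

Solving $\mu_k^2=\lambda_k(\mu_k+p)$ gives

$$\sqrt{p\lambda_k}\le\mu_k\le\lambda_k+\sqrt{p\lambda_k}. \tag{S1}$$

For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ [23]. Hence, for $k\le n/2$, the smallest is at least $c\sqrt n$ with any prescribed probability below one. For bounded $n$ this holds because it is almost surely positive.

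"With high probability" means with a prescribed probability close to one, on which the constants may depend. Each proof uses a bounded number of such events.

The first lemma controls the dependence between the weights $z$ and the noise, in any dimension. Similar conditioning arguments appear in [8, 24].

**Lemma S1.** *Fix an $L$-dimensional subspace $\mathcal W\subset\mathbb R^n$, an $n\times L$ matrix $M$ and a vector $b\ne0$. Let $N$ have independent $N(0,\Psi)$ rows, with $\Psi\succ0$. Almost surely a unique $z\in\mathcal W$ solves $(M+N)^Tz=b$. For each fixed $\theta\in\mathbb R^L$, $z$ lies in a subspace of dimension at most two that is a function of $N$ and is independent of $N\theta$. Consequently, for every fixed matrix $\Theta$,*

$$E\big(|\Theta N^Tz|^2/|z|^2\big)\le2\operatorname{tr}(\Theta\Psi\Theta^T). \tag{S2}$$

*Proof.* The map that sends $u$ to the projection of $(M+N)u$ on $\mathcal W$ is almost surely a bijection from $\mathbb R^L$ to $\mathcal W$. This gives existence and uniqueness.

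Let $\mathcal U=\{u:u^Tb=0,\ u^T\Psi\theta=0\}$. The restriction of $N$ to $\mathcal U$ is uncorrelated with $N\theta$, hence independent of it. For $u\in\mathcal U$ we have $z^T(M+N)u=b^Tu=0$. Thus $z$ lies in $\mathcal W\cap\{(M+N)\mathcal U\}^\perp$, which has dimension $L-\dim\mathcal U\le2$.

Finally, $|z^TN\theta|/|z|$ is at most the norm of the projection of $N\theta$ on this subspace. That norm has mean square at most $2\theta^T\Psi\theta$. Summing over the rows of $\Theta$ gives (S2). ∎

## S2 Proof of Theorem 1

Condition on copy 1. The case $a_S=0$ is trivial. Otherwise, write $\hat\Pi^{(2)}=\Pi+\sqrt2Z$ and $\hat\Gamma^{(2)}=\Pi\beta+\sqrt2\xi$, and define the leakage

$$r=P_\perp(a-\Pi^Tz).$$

The equation defining $z$ gives $a_S^T\beta_S=z^T(\Pi+\sqrt2Z)U\beta_S$. Therefore

$$\hat\theta-a^T\beta=\sqrt2\,z^T(\xi-ZU\beta_S)-r^T\beta. \tag{S3}$$

The matrix $\hat\Pi^{(1)}U$ has rank $L$ almost surely. Apply Lemma S1 with $N=\sqrt2ZU$ and $\theta=\beta_S$. It places $z$ in a subspace of dimension at most two that is independent of $\xi-ZU\beta_S\sim N(0,(1+|\beta_S|^2)I)$. Since $P(\chi^2_2>x)=e^{-x/2}$, with probability at least $1-\alpha/2$,

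$$|z^T(\xi-ZU\beta_S)|\le|z|\sqrt{2(1+B^2)\log(2/\alpha)}.$$

Next, $a-\hat\Pi^{(2)T}z=r-\sqrt2P_\perp Z^Tz$. The matrix $ZP_\perp$ is independent of $ZU$, and hence of $z$. Given $z$, we therefore have $R\sim\chi^2_d(\rho^2)$ with $\rho=|r|/(\sqrt2|z|)$. By the probability integral transform, $\rho\le\Delta$ with probability at least $1-\alpha/2$. If $d=0$, then $\rho=0$. On this event $|r^T\beta|\le\sqrt2|z|B\Delta$. Inserting both bounds in (S3) proves the theorem. ∎

## S3 Proof of Theorem 2

If $a_S=0$, then $\delta_S=|a|$ and the claim is immediate. Assume $a_S\ne0$. Put $F=\Pi U$, $\hat F^{(i)}=\hat\Pi^{(i)}U$ and

$$\tau^2=\operatorname{tr}\Lambda(H_S)^{-1}=\operatorname{tr}H_S^{-1}+p\operatorname{tr}H_S^{-2}.$$

**Step 1: reduction.** The law $\chi^2_d(t^2)$ has mean $d+t^2$ and variance $2d+4t^2$. By Chebyshev's inequality, $F_{d,t^2}(R)\ge\alpha/2$ implies $R\ge d+t^2-C(\sqrt d+t)$. Also $R\le d+\rho^2+C(\sqrt d+\rho)$ with high probability. Hence $\Delta\le C\{\rho+(1+d)^{1/4}\}$, and the length is at most $C\{|r|+(1+d)^{1/4}|z|\}$.

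Define $\Xi=\Pi P_\perp-FT^T$. We have $F^Tz=a_S-\sqrt2(ZU)^Tz$ and $P_\perp a-Ta_S=a-Hx_S$. Thus

$$r=(a-Hx_S)+\sqrt2\,T(ZU)^Tz-\Xi^Tz .$$

By (S2), applied conditionally on $\Pi$ and copy 1, the middle term has norm at most $C\|T\|_F|z|$ with high probability. It remains to show that, with high probability,

$$|z|\le C\sigma_S,\qquad|\Xi^Tz|\le C\sigma_S\sqrt{\operatorname{tr}(H_\perp)/p}. \tag{S4}$$

**Step 2: Gaussian designs.** The matrix $A=\hat F^{(1)}(H_S+2pI)^{-1/2}$ has independent $N(0,1/p)$ entries. Gaussian regression on $A$ gives

$$\hat F^{(2)}=AJ^{1/2}+N,\qquad J=H_S^2(H_S+2pI)^{-1}\succeq\Lambda(H_S)/2. \tag{S5}$$

Here $N$ is independent of $A$, and its rows are independent centered Gaussian vectors with a common covariance between $2I$ and $4I$. The equation for $z$ becomes

$$A^Tz=J^{-1/2}a_S-J^{-1/2}N^Tz. \tag{S6}$$

Since $z\in\operatorname{col}(A)$ and $L\le p/2$, the left side has norm at least $|z|/C$ with high probability. By (S2), the right side has norm at most $\sqrt2\sigma_S+C\tau|z|$ with high probability. For small $\tau$ this gives $|z|\le C\sigma_S$. The rows of $\Xi$ are independent $N(0,H_\perp/p)$ vectors. They are independent of $F$ and of the noise, and hence of $z$. This proves (S4).

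**Step 3: fixed designs.** Write $\hat F^{(1)}=F+\sqrt2Z'$ and $z=\hat F^{(1)}w$. Condition on $\hat F^{(2)}$, and let $O$ be an orthonormal basis of its column space. Then $w$ solves $(O^TF+\sqrt2O^TZ')w=b$ for a fixed $b\neq0$.

For $y\in\mathbb R^p$, apply Lemma S1 with $\mathcal W=\mathbb R^L$, $N=\sqrt2Z'^TO$ and $\theta=O^Ty$. The resulting subspace is independent of $Z'^Ty$, because $Z'^T(I-OO^T)$ is independent of $N$. As before, for every fixed $\Theta$,

$$E\big(|\Theta Z'w|^2/|w|^2\big)\le2\|\Theta\|_F^2. \tag{S7}$$

The equation for $z$ reads $H_Sw=a_S-\sqrt2F^TZ'w-\sqrt2(ZU)^Tz$. Multiply it by $\sqrt pH_S^{-1}$, and separately by $H_S^{-1/2}$. By (S2) and (S7), with high probability,

$$\sqrt p\,|w|\le\sigma_S+C\tau(\sqrt p\,|w|+|z|),\qquad |Fw|\le\sigma_S+C\sqrt L\,|w|+C\tau|z|,$$

and $|z|\le|Fw|+C\sqrt p\,|w|$. For small $\tau$ these imply $|z|+\sqrt p\,|w|\le C\sigma_S$. Finally, $\Xi^TF=0$ and $\Xi^T\Xi=H_\perp$. Thus $\Xi^Tz=\sqrt2\,\Xi^TZ'w$, and (S7) gives (S4). ∎

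For a fixed $S$, the proofs of Theorems 1 and 2 use only $L\le p/2$, and not $K\le p/2$.

## S4 Proofs of Theorem 3 and Corollary 1

The lower bound hides a new null direction among the unresolved contrasts. We use the second-moment method for mixtures [25, 26].

**Lemma S2.** *Let $0<\eta\le c$ and $|\beta|\le B/2$. Let $\mathcal N_0$ be a subspace of dimension $d\ge0$ on which $v^T\Lambda v\le\eta d|v|^2$. Let $|g|\le1$ and $g^T\Lambda g\le\eta\sqrt{1+d}$. There is a mixture $\bar{\mathbb P}$ of laws $\mathbb P_{\Pi',\beta'}$, each with*

$$|\beta'|\le B,\qquad\beta'-\beta-Bg/4\in\mathcal N_0\cap a^\perp,$$

*such that $\chi^2(\bar{\mathbb P},\mathbb Q_{H,\beta})\le C\eta$.*

*Proof.* **Rank-one perturbations.** Let $D=[I_K,\beta]$. Under $\mathbb Q_{H,\beta}$, a row of $(\hat\Pi,\hat\Gamma)$ has signal $D^T\gamma$, with $\gamma\sim N(0,H/p)$, and covariance $\Sigma=I+D^THD/p$.

Change the signal to $D^T\gamma+u\,f^T\gamma$, where $u\in\mathbb R^{K+1}$ is a unit vector and $f\in\mathbb R^K$. After whitening by $\Sigma^{-1/2}$, the covariance is $I+\mathsf E$, where

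$$\mathsf E=\frac{xy^T+yx^T}{\sqrt p},\qquad x=\Sigma^{-1/2}u,\qquad y=Mf+\frac{f^THf}{2\sqrt p}\,x,\qquad M=\frac{\Sigma^{-1/2}D^TH}{\sqrt p}.$$

Note that $|x|\le1$. Since $D\Sigma^{-1}D^T=\{(I+\beta\beta^T)^{-1}+H/p\}^{-1}$,

$$M^TM=H\{H+p(I+\beta\beta^T)^{-1}\}^{-1}H\preceq(1+B^2)\Lambda. \tag{S8}$$

If $f^T\Lambda f\le p$, then (S1) and the Cauchy–Schwarz inequality give

$$f^THf/\sqrt p\le(1+|f|)\sqrt{f^T\Lambda f}. \tag{S9}$$

Take two such perturbations with $|y|^2,|y'|^2\le p/16$, so that $\|\mathsf E\|,\|\mathsf E'\|\le1/2$. By Gaussian integration, the product of their likelihood ratios has expectation $\det(I-\mathsf E\mathsf E')^{-p/2}$ under $\mathbb Q_{H,\beta}$. Put $q_1=(x^Tx')(y^Ty')$ and $q_2=(x^Ty')(y^Tx')$. Reducing to a $2\times2$ determinant gives

$$\det(I-\mathsf E\mathsf E')=1-2(q_1+q_2)/p+(q_1-q_2)^2/p^2 .$$

Since $2(|q_1|+|q_2|)/p\le1/4$, the expectation is at most

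$$\exp\{2(|q_1|+|q_2|)\}. \tag{S10}$$

**The case $d\le5$.** Keep $\Pi$ and take $\beta'=\beta+Bg/4$. This is the perturbation with $u$ the outcome coordinate and $f=Bg/4$. By (S8) and (S9), $|y|^2\le C\eta$. The claim follows from (S10).

**The case $d\ge6$.** Let $v$ be uniform on the unit sphere of $\mathcal N=\mathcal N_0\cap\{a,\beta,g\}^\perp$, which has dimension $n\ge d/2$. Set

$$\gamma'=\gamma-v\,(v+g)^T\gamma,\qquad\beta'=\beta+\tfrac B4(g+v).$$

Then $|\beta'|\le B$. Since $v^T\beta'=B/4$, we have $\gamma'^T\beta'=\gamma^T\beta$. This is therefore the perturbation with $u=-(v,0)$ and $f=v+g$, and $f^T\Lambda f\le4\eta d$.

Write $x=Xv$, where $X$ is fixed and $\|X\|\le1$, and $y=Mg+Mv+s_vXv$. By (S8) and (S9),

$$|Mg|^2\le C\eta\sqrt d,\qquad\|M|_{\mathcal N}\|+|s_v|\le C\sqrt{\eta d}.$$

In particular $|y|^2\le C\eta d\le p/16$.

Let $v'$ be an independent copy of $v$, and expand the four inner products in $q_1$ and $q_2$. Apart from $|Mg|^2$, each term is a multiple of one of a bounded number of forms $b^Tv$, $b^Tv'$ or $v^T\Theta v'$, with fixed $|b|\le1$ and $\|\Theta\|\le1$. Let $\zeta/\sqrt n$ be the largest absolute value of these forms. Each form is sub-Gaussian with variance proxy $1/n$, so $Ee^{\zeta^2/4}\le C$. The bounds above give

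$$|x^Tx'|\le C\zeta/\sqrt d,\qquad|y^Ty'|\le C\eta\sqrt d\,(1+\zeta),\qquad|x^Ty'|+|y^Tx'|\le C\sqrt\eta\,\zeta .$$

Hence $|q_1|+|q_2|\le C\eta(1+\zeta^2)$. By (S10) and Jensen's inequality, for small $\eta$,

$$1+\chi^2(\bar{\mathbb P},\mathbb Q_{H,\beta})\le Ee^{C\eta(1+\zeta^2)}\le1+C\eta.\qquad∎$$

**Lower bound in Theorem 3.** Assume $a\neq0$. Fix $\eta\le1$ so small that the total variation distance in Lemma S2 is below $1/2-2\alpha$. Set $c_0=\eta$, $d=d_-$ and $\mathcal N_0=\operatorname{span}(e_1,\dots,e_d)$. With $w_k=\min\{1,\sqrt{1+d}/\lambda_k\}$, take

$$g=\sqrt\eta\,\sum_kw_ka_ke_k\big/\ell_d(a).$$

Then $|g|^2\le\eta$, $g^T\Lambda g\le\eta\sqrt{1+d}$ and $a^Tg=\sqrt\eta\,\ell_d(a)$. Every component of $\bar{\mathbb P}$ has target $a^T\beta+B\sqrt\eta\,\ell_d(a)/4$.

A valid interval contains this value with $\bar{\mathbb P}$-probability at least $1-\alpha$. It contains $a^T\beta$ with $\mathbb Q_{H,\beta}$-probability at least $1-\alpha$. It therefore contains both with $\mathbb Q_{H,\beta}$-probability above $1/2$.

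**Upper bound in Theorem 3.** Put $d=d_+$ and take $C_0\ge1$. Let $\mathcal M=\{k\le d:\lambda_k>C_0\sqrt{1+d}\}$, and define

$$x_0=\sum_{k\in\mathcal M}a_ke_k/\mu_k,\qquad S=\operatorname{span}(x_0,e_{d+1},\dots,e_K).$$

The codimension of $S$ is at most $d$. The eigenvalues of $H_S$ are $\mu_{d+1},\dots,\mu_K$ and, if $x_0\ne0$, the number $\bar\mu=x_0^THx_0/|x_0|^2\ge\min_{k\in\mathcal M}\mu_k$. Thus

$$\operatorname{tr}\Lambda(H_S)^{-1}\le C_0^{-1}\Big\{1+\sum_{k\ge1}\frac1{k\log^2(ek)}\Big\}\le\frac3{C_0}.$$

For large $C_0$, Theorem 2 applies with $\epsilon=1/4$.

Let $\mathcal K=\mathcal M\cup\{d+1,\dots,K\}$. The vector $x=\sum_{k\in\mathcal K}a_ke_k/\mu_k$ lies in $S$ and satisfies $a-Hx\perp S$, so it equals $x_S$. Hence

$$\delta_S^2+\sqrt{1+d}\;\sigma_S^2=\sum_{k\notin\mathcal K}a_k^2+\sqrt{1+d}\sum_{k\in\mathcal K}\frac{a_k^2}{\lambda_k}\le C_0\,\ell_d(a)^2 .$$

If $x_0=0$, then $T=0$. Otherwise $T$ has at most one nonzero column in the natural basis of $S$. Using (S1) and $d\le p$,

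$$\|T\|_F^2\le\frac{|Hx_0|^2}{|x_0|^2\bar\mu^2}\le\frac{\mu_d}{\bar\mu}\le\frac{C\sqrt{pd}\,\log^2(ed)}{\sqrt p\,d^{1/4}}\le C\sqrt d .$$

Also $\operatorname{tr}H_\perp\le\sum_{k\le d}\mu_k$. Thus $\kappa_S\le C(1+\omega)(1+d)^{1/4}$, and Theorem 2 gives the upper bound.

Finally, suppose $K\log(eK)\le\sqrt p$ and $d\ge1$. Then (S1) gives $\mu_d\le C\sqrt{pd}\log(ed)$, so $\omega^2\le Cd\log(ed)/\sqrt p\le C$. ∎

**Proof of Corollary 1.** (i) Here $\delta_S=\kappa_S=0$ and $\sigma_S=\sigma$, so Theorem 2 gives the upper bound. We also have $d_-\ge d$ and $\ell_d(a)=(1+d)^{1/4}\sigma$, so Theorem 3 gives the lower bound. Since $r=0$, (S3) and Lemma S1 give $\hat\theta-a^T\beta=O_P(|z|)$.

It remains to see that $|z|=O_P(\sigma)$. If $L\to\infty$, this follows from (S6) and the singular value bound: with probability tending to one, $|A^Tz|\ge|z|/4$ and $|N^Tz|\le5\sqrt L\,|z|$, while $\lambda_{d+1}\ge CL$. If $L$ is bounded, let $O$ be an orthonormal basis of $\operatorname{col}(A)$. Then (S6) reads $(A^TO+J^{-1/2}N^TO)\,O^Tz=J^{-1/2}a_S$. Along subsequences, the $L\times L$ matrix on the left converges in law to an almost surely invertible matrix plus an independent centered Gaussian matrix. The determinant of this sum is a polynomial in the Gaussian variables that is nonzero at zero. The limit is therefore almost surely invertible, and the inverse is $O_P(1)$.

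(ii) Apply Lemma S2 with $\mathcal N_0$ the within-group contrasts of the other groups, on which $\Lambda$ vanishes. Take $g=(4t/B)\Lambda^+a/\sigma$. Then $g^T\Lambda g=16t^2/B^2=o(\sqrt{d'})$ and $|g|^2\le g^T\Lambda g/\lambda_{d+1}\to0$, so we may let $\eta\to0$. The vector $g$ lies in $S$, so it is constant on each group. The elements of $\mathcal N_0$ vanish on the target group. Hence $\beta'$ is constant on that group, with value $a^T\beta+t\sigma$. ∎

## S5 Proof of Theorem 4

**Lemma S3.** *Let $v$ be uniform on $\{\pm n^{-1/2}\}^n$. For $m\in\mathbb R^p$ and $s\ge0$, let $\mathbb M_{m,s}$ be the law of a $p\times n$ matrix whose rows, given $v$, are independent $N(m_jv,I+svv^T)$ vectors. If $n\to\infty$, $n\le p$ and $|m|^2+ps^2=O(n^{3/5})$, then $\mathrm{TV}(\mathbb M_{m,s},\mathbb M_{m,0})\to0$.*

*Proof.* Rotate the rows so that only the first, $y$, has a nonzero mean, namely $|m|v$. Since $s\to0$, replacing its conditional covariance by $I$ costs $o(1)$ in total variation.

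Given $y$, the coordinates of $v$ are then independent, with means $\bar v_i=n^{-1/2}\tanh(|m|y_i/\sqrt n)$. Hence $|\bar v|^2\le|m|^2|y|^2/n^2=O_P(n^{-2/5})$. Let $v,v'$ be independent draws from this conditional law. By Hoeffding's lemma, $\zeta=v^Tv'-|\bar v|^2$ is sub-Gaussian with variance proxy $1/n$.

Given $y$, the likelihood ratio of the other rows against pure noise has second moment

$$E\{1-s^2(v^Tv')^2\}^{-(p-1)/2}\le e^{2ps^2|\bar v|^4}\,Ee^{2ps^2\zeta^2}.$$

This tends to one in probability, which proves the lemma. ∎

**The bound.** Neither $\mathbb Q_{H,\beta}$ nor the target depends on $P_\perp\beta$, so assume $\beta\in S$. Let $\Lambda_*=M^TM$ be the matrix in (S8). It has range $S$, and it satisfies $\Lambda_*\succeq\Lambda$ and $a^T\Lambda_*^+a=\sigma_*^2$. Define

$$h=t(2d)^{1/4}B_\perp\Lambda_*^+a/\sigma_*,\qquad b=\sqrt{B^2-|\beta+h|^2},\qquad g=h/b .$$

Since $|h|^2=O(\sqrt d/\lambda_{d+1})\to0$, we have $b/B_\perp\to1$ and $g^T\Lambda_*g\sim t^2\sqrt{2d}$.

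Identify $S^\perp$ with $\mathbb R^d$, and draw $v$ as in Lemma S3. Set $\gamma_j'=\gamma_j-v\,g^T\gamma_j$ and $\beta'=\beta+h+bv$. Then $|\beta'|=B$, $a^T\beta'=\theta_t$ and $\gamma_j'^T\beta'=\gamma_j^T\beta$.

The law of $(\hat\Pi U,\hat\Gamma)$ is the same under this mixture as under $\mathbb Q_{H,\beta}$. Given these columns, the variables $-g^T\gamma_j$ are independent $N(m_j,s)$. Here $|m|^2$ is distributed as $g^T\Lambda_*g\,\chi^2_p/p$. Also $s\le g^THg/p$, so $ps^2=O(\sqrt d)$ by (S9).

The remaining $d$ columns are pure noise under $\mathbb Q_{H,\beta}$, and have conditional law $\mathbb M_{m,s}$ under the mixture. By Lemma S3 we may set $s=0$. The log likelihood ratio is then

$$\sum_{i=1}^d\Big\{\log\cosh\frac{|m|y_i}{\sqrt d}-\frac{|m|^2}{2d}\Big\},$$

where the $y_i$ are independent $N(0,1)$ variables under $\mathbb Q_{H,\beta}$. We have $\log\cosh x=x^2/2-x^4/12+O(x^6)$ and $|m|^4/(2d)\to t^4$ in probability. The sum therefore converges in law to $N(-t^4/2,t^4)$.

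For a valid interval, the event $\theta_t\notin\mathrm{CI}$ has probability at most $\alpha$ under the mixture. The Neyman–Pearson lemma and Le Cam's third lemma give the bound $\Phi(t^2-z_\alpha)$.

**Attainment.** Let $\epsilon\to0$ sufficiently slowly. On the first $\lceil\epsilon p\rceil$ SNPs, apply (2) to each coordinate of $\beta_S$, with error level $\epsilon/L$. This gives a box that contains $\beta_S$ with probability at least $1-\epsilon$, for every $\Pi$. Let $\tilde\beta$ be its center. Let $\hat B^2$ be the positive part of $B^2$ minus the smallest squared norm in the box. When the box contains $\beta_S$, we have $|P_\perp\beta|\le\hat B$.

On the other SNPs, thin only $(\hat\Pi U,\hat\Gamma)$, into independent copies $(\hat F^{(i)},\hat\Gamma^{(i)})$ with noise variances $1/(1-\epsilon)$ and $1/\epsilon$. Let $z\in\operatorname{col}(\hat F^{(1)}+\hat\Gamma^{(1)}\tilde\beta^T)$ solve $\hat F^{(2)T}z=a_S$. Compute $\Delta$ from $R=|P_\perp(a-\hat\Pi^Tz)|^2/|z|^2$, with $\alpha-2\epsilon$ in place of $\alpha/2$. Report

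$$z^T\hat\Gamma^{(2)}\pm|z|\,(C_\epsilon+\hat B\Delta),\qquad C_\epsilon=\sqrt{2(1+B^2)\log(1/\epsilon)/\epsilon}.$$

The proof of Theorem 1 shows that this interval is valid, with error probabilities $\epsilon$, $\epsilon$ and $\alpha-2\epsilon$ for the box, the noise and the leakage.

Now work under $\mathbb Q_{H,\beta}$. For fixed $\epsilon$, Theorem 2 bounds the diameter of the box by a constant times $d^{1/4}/\sqrt{\lambda_{d+1}}$, with probability at least $1-L\epsilon$. So if $\epsilon$ decreases slowly enough, $\tilde\beta-\beta_S\to0$ and $\hat B-B_\perp\to0$ in probability, and $C_\epsilon=o(d^{1/4})$.

Multiply the instrument matrix on the right by $(I+\beta_S\tilde\beta^T)^{-1}$. It becomes $F$ plus independent Gaussian noise with row covariance

$$\Psi=(1-\epsilon)^{-1}(I+\tilde\beta\beta_S^T)^{-1}(I+\tilde\beta\tilde\beta^T)(I+\beta_S\tilde\beta^T)^{-1}=(I+\beta_S\beta_S^T)^{-1}+o_P(1).$$

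Conditionally on $\tilde\beta$, the analogue of (S6) is

$$A^Tz=(H_S+p\Psi)^{1/2}H_S^{-1}(a_S-N^Tz).$$

All singular values of $A$ tend to one in probability. The rows of $N$ have covariance of order $1/\epsilon$, so by (S2) the noise term is $O_P\big(|z|/\sqrt{\epsilon\lambda_{d+1}}\big)=o_P(|z|)$. Hence $|z|/\sigma_*\to1$ in probability.

Finally $r=0$. The center of the interval is therefore within $o_P(d^{1/4}\sigma_*)$ of $a^T\beta$, and $R\sim\chi^2_d$. The normal approximation to $\chi^2_d(u\sqrt{2d})$, for fixed $u\ge0$, shows that $\Delta^2/\sqrt{2d}$ converges in law to the positive part of an $N(z_\alpha,1)$ variable. The probability of excluding $\theta_t$ thus tends to $\Phi(t^2-z_\alpha)$. ∎

## S6 Proof of Theorem 5

**(a)** Let $P_1$ be the projection on $\operatorname{col}(\hat\Pi^{(1)})$. Use the following convex version of the split-sample Anderson–Rubin set [7]:

$$\mathcal C=\big\{b:|b|\le B,\ |P_1(\hat\Gamma^{(2)}-\hat\Pi^{(2)}b)|^2\le2(1+B^2)\chi^2_{K,1-\alpha}\big\}.$$

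At $b=\beta$, the residual is $N(0,2(1+|\beta|^2)I)$ and is independent of $P_1$. This gives coverage.

A difference $h$ of two points of $\mathcal C$ satisfies $|h|\le2B$ and $|P_1\hat\Pi^{(2)}h|\le C\sqrt K$. Use (S5) with $S=\mathbb R^K$, which does not require $H$ to be invertible. With high probability, $\|P_1N\|\le C\sqrt K$ and the singular values of $A$ are at least $c$. Then $h^T(I+\Lambda)h\le CK$ for all such $h$. The Cauchy–Schwarz inequality and Theorem 3 give $|a^Th|\le C\sqrt K\,\ell_0(a)\le C\sqrt K\,\mathcal L^*$ for every $a$.

**(b)** Let $\hat\Sigma$ be the second-moment matrix of the first $\lfloor p/2\rfloor$ rows of $\hat\Pi$, and let $\Sigma=I+H/p$. By the singular value bound, there is an absolute $C_1\ge2$ such that, with $\nu=C_1\sqrt{K/p}$ and probability at least $0.9$,

$$(1-\nu)\Sigma\preceq\hat\Sigma\preceq(1+\nu)\Sigma .$$

Let $S$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalue above $1+3\nu$. Compute (2) on the other SNPs. This interval is valid by Theorem 1. Halving the number of SNPs changes the quantities in Theorem 2 only by constant factors.

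For suitable constants in the hypotheses, we have $\nu\le1/2$, and (S1) gives

$$\mu_d\le2\sqrt p\,(1+d)^{1/4}\le\nu p,\qquad\mu_{d+1}\ge16\nu p .$$

On the event above, the min–max principle gives $\dim S=K-d$. Every unit $y\in S^\perp$ satisfies $y^T\Sigma y\le(1+3\nu)/(1-\nu)\le1+8\nu$. Its projection on $S_1=\operatorname{span}(e_{d+1},\dots,e_K)$ thus has squared norm at most $1/2$. The principal angles between $S$ and $S_1$ are therefore at most $\pi/4$. Hence $S=\{x+Mx:x\in S_1\}$ for some $M:S_1\to S_1^\perp$ with $\|M\|\le1$. In particular $H_S\succeq\mu_{d+1}I/2$, so Theorem 2 applies.

Use subscripts $(1)$ and $(0)$ for components in $S_1$ and $S_1^\perp$. Write $x_S=x+Mx$, $q=a-Hx_S$ and $s^2=x^T(H+pI)x$, so that $\sigma_S^2\le2s^2$. Since $q\perp S$,

$$|q_{(1)}|\le|q_{(0)}|\le|a_{(0)}|+\mu_d|x|\le|a_{(0)}|+2(1+d)^{1/4}s .$$

Since $Hx=a_{(1)}-q_{(1)}$,

$$s\le|\Lambda^{-1/2}a_{(1)}|+|q_{(0)}|/\sqrt{\lambda_{d+1}}.$$

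As $\lambda_{d+1}\ge CK$, these two inequalities give $\delta_S+(1+d)^{1/4}\sigma_S\le C\ell_d(a)$ for every $a$.

For unit $a\in S$, this bound says $|Ta_S|\le C$. Hence $\|T\|_F^2\le C(K-d)\le C\sqrt{1+d}$. Moreover,

$$y^TH_\perp y=\min_{x'\in S}(y-x')^TH(y-x')\le\mu_d|y_{(0)}-My_{(1)}|^2 .$$

Thus $\operatorname{tr}H_\perp\le2d\mu_d\le Cp\sqrt{1+d}$, because $d\le p^{2/3}$. Theorem 2 with $\epsilon=1/4$ now bounds the median length by $C\ell_d(a)$.

If $\sqrt{1+d}\le c_0d$, then $d_-\ge d$. Otherwise $d\le C$. In both cases $\ell_d(a)\le C\ell_{d_-}(a)\le C\mathcal L^*$.

**(c)** Let $n=K-1$, let $a$ be the first coordinate vector, and let $v\in\{\pm n^{-1/2}\}^n$ occupy the other coordinates. With $\mu=\sqrt p\,n^{3/10}$, define

$$H'_v=\mu(a+v)(a+v)^T,\qquad H_v=H'_v+\mu vv^T,\qquad\beta'_v=\tfrac B2(a-v).$$

The matrix $H_v$ has rank two, its range contains $a$, and its nonzero $\lambda_k$ are of order $n^{3/5}$. Corollary 1(i) gives $\mathcal L^*(H_v,0,a)\le Cn^{-1/20}$.

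Draw $v$ uniformly, and compare the mixtures of $\mathbb Q_{H_v,0}$ and $\mathbb Q_{H'_v,\beta'_v}$. Under both, $\hat\Gamma$ is pure noise and $\hat\Pi a\sim N(0,(1+\mu/p)I)$. Given these two columns, the other columns have law $\mathbb M_{m,s}$. The vector $m=\mu\hat\Pi a/(\mu+p)$ is the same under both mixtures, and only $s\in[0,2\mu/p]$ differs.

Since $|m|^2+ps^2=O_P(n^{3/5})$, Lemma S3 shows that the two mixtures are at total variation distance $o(1)$. Their targets are $0$ and $B/2$. Under the first mixture, a valid interval contains both with probability at least $1-2\alpha-o(1)$, which exceeds $1/2$ for large $K$. The same therefore holds under $\mathbb Q_{H_v,0}$ for some $v$. ∎
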